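# Stability of Taylor methods for generic Lipschitz families of generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy, Hilout and Piétrus proved that the second-degree Taylor method for $y\in f(x)+G(x)$ has an attraction region independent of small $y$ when $(f+G)^{-1}$ is pseudo-Lipschitz. We obtain uniform attraction without this hypothesis for generic families with $d$ parameters. We assume that $f$ is smooth in $x$, that the problem has a Lipschitz solution map once a finite rank operator is added, and that a topological degree is nonzero. The last two conditions hold for variational inequalities with Lipschitz data over any compact convex subset of $\mathbb R^n$. Let $q_d=2d-1+1/d$ and $1<\theta<(p+1)/q_d$. For almost every polynomial perturbation of $f$ and for *every* parameter value, some solution is approached with order $\theta$ by suitably chosen iterates of the Taylor method of degree $p$. The attraction radius and the convergence constant do not depend on the parameter. For each $d$, the number $q_d$ is optimal in this class. In particular, along generic paths of perturbations the second-degree method has every uniform order below $3/2$, while Newton's method may have no uniform order above $1$.

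**Key words.** Generalized equation, Taylor method, uniform convergence, Hölder stability, prevalence, topological degree.

**AMS subject classification.** 49J53, 47H04, 47H11, 65K10

## 1 Introduction

Variational inequalities, complementarity problems and optimality conditions can all be written as inclusions $0\in f(x)+G(x)$, where $f$ is a smooth function and $G$ is a set-valued map. In continuation, control and equilibrium analysis one has to solve a whole family of them,

$$0\in f_t(x)+G_t(x),\qquad t\in T. \tag{1}$$

It then matters whether a local method works equally well for all $t$. The basic example is the perturbed equation

$$y\in f(x)+G(x), \tag{2}$$

in which only $y=y(t)$ varies.

In what follows $X$ and $Y$ are real Banach spaces and $T$ is a nonempty compact subset of $\mathbb R^d$, $d\ge1$. The functions $f_t$ map an open set $X_0\subset X$ into $Y$, and $G_t:X\rightrightarrows Y$. We write $B_r(x)$ for a closed ball, $|\cdot|$ for the Euclidean norm, and $\deg(\Phi,U)$ for the Brouwer degree of $\Phi$ on $U$ with respect to $0$ (see [3]). Given an integer $p\ge1$, set

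$$A_f(x,u)=\sum_{j=0}^p\frac1{j!}\nabla^jf(u)(x-u)^j .$$

The *Taylor method of degree $p$* for (1) is

$$0\in A_{f_t}(x_{k+1},x_k)+G_t(x_{k+1}). \tag{3}$$

For $p=1$ this is Newton's method. Dontchev [4] proved that it converges for (2), uniformly in small $y$, when $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,x^*)$. This property means that a solution near $x^*$ for a small $y_1$ lies within $O(\|y_1-y_2\|)$ of a solution for any small $y_2$. The result was developed further in [1, 5]. Geoffroy, Hilout and Piétrus [8] proved uniform cubic convergence for $p=2$ under the same hypothesis. Their aim was to relate the well-posedness of the method to that of the equation.

In these results the second derivative increases the speed but does not enlarge the class of problems. Moreover, a family usually contains singular problems, which no small change of the data removes. We therefore ask whether uniform attraction survives at the singular parameter values, and which degree $p$ is needed for this.

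Here is the simplest case of our answer. Let $C\subset\mathbb R^n$ be any nonempty compact convex set, with normal cone $N_C$. Let $f$ be of class $\mathcal C^3$ on $\mathbb R^n$, let $y:[0,1]\to\mathbb R^n$ be Lipschitz, and let $1<\theta<3/2$. For almost every affine map $a$ there are $\sigma,\gamma>0$ such that, for every $t$, the variational inequality

$$y(t)\in f(x)+a(x)+N_C(x)$$

has a solution $\bar x(t)$ with the following property. From each point of $B_\sigma(\bar x(t))$ starts a convergent sequence of the second-degree method with $|x_{k+1}-\bar x(t)|\le\gamma|x_k-\bar x(t)|^\theta$.

The general result uses two assumptions.

**(H1)** There are bounded linear maps $\Pi:X\to\mathbb R^n$ and $\Lambda:\mathbb R^n\to Y$ ($n\geq1$), a nonempty bounded open set $\Omega\subset\mathbb R^n$, a number $\delta>0$ and a Lipschitz map $S:T\times(\Lambda\overline\Omega+B_\delta(0))\to X$ such that $B_\delta(S(t,w))\subset X_0$ and $S(t,w)$ is the only solution in $X_0$ of

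$$w\in f_t(x)+\Lambda\Pi x+G_t(x).$$

**(H2)** Each $f_t$ is $p$ times Fréchet differentiable on $X_0$, and $\nabla^pf_t$ is Lipschitz with a constant $L$ independent of $t$.

Thus (H1) asks for strong regularity in the sense of Robinson [16], but only after the addition of an operator of finite rank. It is a condition of Fredholm type, and it allows arbitrarily degenerate solutions. Corollary 3.2 verifies it for a class of problems with maximal monotone $G_t$ in Hilbert space.

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $2d-1$, with the Euclidean norm and the Lebesgue measure of the coefficients. For $a\in\mathcal P$ we consider

$$0\in f^a_t(x)+G_t(x),\qquad f^a_t(x)=f_t(x)+\Lambda a(\Pi x). \tag{4}$$

As in the Lyapunov–Schmidt method, we reduce (4) to an equation in $\mathbb R^n$. For $z\in\overline\Omega$ put

$$S_t(z)=S(t,\Lambda z),\qquad \xi_t=\Pi S_t,\qquad Q=\mathrm{id}-a,\qquad \Phi_t(z)=z-Q(\xi_t(z)). \tag{5}$$

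By (H1), the point $x=S_t(z)$ satisfies $\Lambda\Phi_t(z)\in f^a_t(x)+G_t(x)$. Hence each zero of $\Phi_t$ yields a solution of (4). We call $a$ *admissible* if, for all $t\in T$, the map $\Phi_t$ has no zero on $\partial\Omega$ and $\deg(\Phi_t,\Omega)\neq0$. The admissible $a$ form an open set. Finally, let

$$q_d=2d-1+\frac1d .$$

Under (H1) and (H2) we prove that, for almost every admissible $a$, equation (4) has for every $t$ a solution which attracts the method uniformly, with any order $\theta$ such that $1<\theta<(p+1)/q_d$. The exponent does not depend on $n$. As in [4, 8], this concerns the existence of a convergent sequence, but we also give a rule for choosing the iterates. Nothing is claimed for a prescribed $a$, such as $a=0$.

Several weakenings of pseudo-Lipschitzness are known. Gfrerer and Outrata [9] obtain superlinear convergence under their SCD regularity. Lee and Wright [14] obtain it for regularized Newton steps under a Hölder error bound with exponent above $1/2$ and a semidefiniteness condition. Roubal [17] derives covering estimates for degenerate generalized equations from higher derivatives. Each of these works assumes a condition at the solution under study.

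Theorems of Sard type are available for Lipschitz equations (Shannon [18]) and for semi-algebraic maps (Drusvyatskiy, Ioffe and Lewis [6]). They discard a null set of problems, which a family may have to cross. It is also observed in [6] that a monotone map can fail to be strongly regular for every right-hand side. The singularities met by generic families can be studied by transversality when all the data are smooth, as in [12], but under (H1) the reduced map is only Lipschitz. We know of no earlier estimate that holds at every parameter value of a generic family in this setting.

We borrow several ideas. Genericity along a finite dimensional space of perturbations is the prevalence of Hunt, Sauer and Yorke [11]. Hölder estimates were derived from nets and the Borel–Cantelli lemma by Hunt and Kaloshin [10]. Perturbations that vanish at previously chosen points appear in their work [13]. The detection of robust zeros by degree goes back to the theory of essential fixed points [15]; see also [7]. The main new ingredient is Proposition 2.1, a measure estimate whose exponents are the same in all dimensions.

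In section 2 we bound the connected sets of approximate solutions and deduce Hölder stability. Section 3 contains the convergence theorems. In section 4 we show that $q_d$ cannot be lowered.

## 2 Uniform stability

We first construct polynomial maps that vanish at given points and are not too small elsewhere. The recursion is a standard step in matrix polynomial interpolation (compare [2]). Write the points of $\mathbb R^n$ as $u=(s,u')\in\mathbb R\times\mathbb R^{n-1}$. When $n=1$, integration over $\mathbb R^{n-1}$ means evaluation.

**Lemma 2.1** *Let $u_i=(s_i,u_i')$, $i=1,\dots,j$, be points of $B_\ell(0)\subset\mathbb R^n$. There is a polynomial map $P:\mathbb R^n\to\mathbb R^n$ of degree at most $j$, with coefficients bounded in terms of $n,j,\ell$, which vanishes at $u_1,\dots,u_j$ and satisfies*

$$\int_{\mathbb R^{n-1}}\frac{du'}{|P(s,u')|^n}=\frac{\pi^{n/2}}{\Gamma(n/2)}\prod_{i=1}^j\frac1{|s-s_i|},\qquad s\notin\{s_1,\dots,s_j\}. \tag{6}$$

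**Proof.** Let $P_1(u)=u-u_1$. Given $P_i$, choose an orthogonal matrix $O_i$ that takes $P_i(u_{i+1})$ to the first coordinate axis, and set

$$P_{i+1}(u)=\operatorname{diag}(s-s_{i+1},1,\dots,1)\,O_i\,P_i(u).$$

Then $P=P_j$ has the required zeros, degree and bounds. By induction, $P(s,u')=M(s)(1,u')$ for an $n\times n$ matrix $M(s)$ with $|\det M(s)|=\prod_i|s-s_i|$. For an invertible matrix $M$, the substitution $v=\tau(1,u')$, whose Jacobian is $|\tau|^{n-1}$, gives

$$\frac{\pi^{n/2}}{|\det M|}=\int_{\mathbb R^n}e^{-|Mv|^2}dv=\Gamma(n/2)\int_{\mathbb R^{n-1}}\frac{du'}{|M(1,u')|^n}.$$

This proves (6). □

**Proposition 2.1** *Let $k=2d$, $\ell\ge1$ and $R>0$. Let $\xi:\overline\Omega\to B_\ell(0)\subset\mathbb R^n$ be Lipschitz with constant $\ell$, and let $0<\varepsilon\le r\le1$. Consider the maps $Q\in\mathcal P$ with $\|Q\|\le R$ for which the set*

$$\{z\in\overline\Omega\mid |z-Q(\xi(z))|\le\varepsilon\}$$

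*contains a continuous path of diameter at least $r$. They form a set of outer measure at most*

$$C\,\varepsilon^k\,r^{-1-k(k-1)/2}=C\,(\varepsilon/r)^k\,r^{-(k-1)(k-2)/2}, \tag{7}$$

*where $C$ depends only on $n,d,\Omega,\ell,R$.*

**Proof.** All constants below depend only on these data. Let $C_0\ge1$ be a Lipschitz constant on $B_\ell(0)$ for all $Q$ with $\|Q\|\le R$, and put $h=r/(8k\sqrt n\,C_0)$. We may assume $\varepsilon\le h/(4\ell)$, since otherwise (7) exceeds the measure of the whole ball when $C$ is large.

Let $N$ be a maximal $\varepsilon$-separated subset of $\overline\Omega$. We call $z\in N$ a *hit* for $Q\in\mathcal P$ if

$$|z-Q(\xi(z))|\le(2+C_0\ell)\,\varepsilon .$$

We show that a path produces many $k$-tuples of hits, and then that such tuples are rare on average.

*Step 1: a path produces many tuples.* Suppose that $\|Q\|\le R$ and that a path as in the statement exists. Any two of its points satisfy $|z-z'|\le2\varepsilon+C_0|\xi(z)-\xi(z')|$. Its image under $\xi$ therefore has diameter at least $r/(2C_0)=4k\sqrt n\,h$.

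Stop the path when its image first reaches distance $2kh$, in the maximum norm, from its initial point. One coordinate of the image then covers an interval $[\alpha,\alpha+2kh]$. The $n$ possible coordinates are treated in the same way, so we consider the first one, $s$.

Call $(z_1,\dots,z_j)\in N^j$ *spread* if the points $u_i=\xi(z_i)=(s_i,u_i')$ satisfy

$$|s_i-s_{i'}|\ge h\quad\text{and}\quad|u_i-u_{i'}|\le(4k\sqrt n+1)h\qquad\text{for } i\ne i'.$$

Every point of $N$ within $\varepsilon$ of the stopped path is a hit. Every number in $[\alpha,\alpha+2kh]$ lies within $\ell\varepsilon\le h/4$ of the first coordinate of $\xi(z)$ for such a hit $z$. Apply this to the middle half of each interval

$$[\alpha+(2i-2)h,\ \alpha+(2i-1)h],\qquad i=1,\dots,k .$$

We find that each of these intervals contains the first coordinate of $\xi(z)$ for at least $h/(4\ell\varepsilon)$ such hits. Hence $Q$ has at least $(h/(4\ell\varepsilon))^k$ spread $k$-tuples of hits.

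*Step 2: adding one point to a tuple.* Fix a spread tuple $(z_1,\dots,z_j)$ with $1\le j<k$. Let $P$ be given by Lemma 2.1 for the points $u_i=\xi(z_i)$. Let $\mathcal D$ be the cube of $n\times n$ matrices with entries in $[-\frac12,\frac12]$. For $D\in\mathcal D$ we have $DP\in\mathcal P$ and $\|DP\|\le R_0$, where $R_0$ is a constant.

Let $N'$ be the set of $z\in N$ such that $(z_1,\dots,z_j,z)$ is spread, and let $\nu(Q)$ be the number of hits for $Q$ in $N'$. We claim that

$$\int_{\mathcal D}\nu(Q+DP)\,dD\le Ch^{1-j}\qquad\text{whenever }\|Q\|\le R+kR_0. \tag{8}$$

Put $\lambda(u)=\varepsilon+|P(u)|$. This function has a bounded Lipschitz constant on $B_{\ell+1}(0)$. Let $N''$ be the set of $z\in N'$ that are hits for $Q+DP$ for at least one $D\in\mathcal D$. For $z\in N''$ and $u=\xi(z)$ we have

$$|z-Q(u)|\le C\lambda(u)\qquad\text{and}\qquad\lambda(u)\le Ch, \tag{9}$$

the second inequality because $P(u_1)=0$.

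If $P(u)\ne0$, then for $z$ to be a hit each of the $n$ rows of $D$ must lie in a slab of width $C\varepsilon/|P(u)|$. In all cases the matrices $D$ for which $z$ is a hit have measure at most $C(\varepsilon/\lambda(u))^n$. Thus

$$\int_{\mathcal D}\nu(Q+DP)\,dD\le C\sum_{z\in N''}\Big(\frac{\varepsilon}{\lambda(\xi(z))}\Big)^n. \tag{10}$$

For $z\in N''$ let $B^z$ be the ball with center $u=\xi(z)$ and radius $c_0\lambda(u)$. We take the constant $c_0$ so small that this radius is at most $h/2$ and that $\lambda(u)/2\le\lambda\le2\lambda(u)$ on $B^z$.

If $v\in B^z$, then (9) gives $|z-Q(v)|\le C\lambda(v)$. Since $N$ is $\varepsilon$-separated and $\lambda(v)\ge\varepsilon$, a given point $v$ belongs to at most $C(\lambda(v)/\varepsilon)^n$ of the balls $B^z$. The sum in (10) is consequently at most

$$C\sum_{z\in N''}\int_{B^z}\frac{\varepsilon^n}{\lambda(v)^{2n}}\,dv\le C\int_{\bigcup B^z}\frac{dv}{\lambda(v)^n}\le C\int_{\bigcup B^z}\frac{dv}{|P(v)|^n}.$$

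On $\bigcup B^z$ the first coordinate $s$ satisfies $|s-s_1|\le Ch$ and $|s-s_i|\ge h/2$ for all $i\le j$. By (6) and Fubini's theorem, the last integral is at most $Ch\cdot h^{-j}$. This proves (8).

*Step 3: counting tuples.* For $R'\le R+kR_0$, let $H(R')$ be the set of $Q$ with $\|Q\|\le R'$ for which $z_1,\dots,z_j$ are hits. Let $Z_j(R')$ be the sum of the measures of these sets over all spread $j$-tuples.

A given point is a hit for a set of $Q$ of measure at most $C\varepsilon^n$, as one sees by integrating first in the constant term of $Q$. Since $N$ has at most $C\varepsilon^{-n}$ points, $Z_1(R')\le C$.

Now let $R'\le R+(k-1)R_0$. As $P$ vanishes at $u_1,\dots,u_j$, we have $H(R')-DP\subset H(R'+R_0)$ for every $D\in\mathcal D$. By translation invariance,

$$\int_{H(R')}\nu(Q)\,dQ\le\int_{H(R'+R_0)}\nu(Q+DP)\,dQ .$$

We integrate over $D$, use (8), and sum over the spread $j$-tuples. This gives

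$$Z_{j+1}(R')\le Ch^{1-j}Z_j(R'+R_0),$$

and hence $Z_k(R)\le Ch^{-(k-1)(k-2)/2}$. But $Z_k(R)$ is the integral over $\|Q\|\le R$ of the number of spread $k$-tuples of hits. Step 1 and Markov's inequality now give (7). □

We call $a\in\mathcal P$ *typical* if for every $q>q_d$ there is $\kappa$ such that, for all $t\in T$ and all $\varepsilon>0$,

$$\text{each component of }\{z\in\Omega\mid|\Phi_t(z)|<\varepsilon\}\text{ has diameter at most }\kappa\,\varepsilon^{1/q}. \tag{11}$$

This is not an error bound, since a component need not contain a zero. It is, however, all that we shall need.

**Theorem 2.1** *Under* (H1), *almost every $a\in\mathcal P$ is typical.*

**Proof.** The map $a\mapsto Q=\mathrm{id}-a$ preserves measure, and $(t,z)\mapsto\xi_t(z)$ is bounded and Lipschitz. Fix $q>q_d$ and $R>0$. Put $r=2^{-i}$ and $\varepsilon=r^q$. Let $E_i$ be the set of $Q$ with $\|Q\|\le R$ such that, for some $t\in T$, the set $\{|\Phi_t|\le\varepsilon\}$ contains a path of diameter at least $r$.

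The set $T$ has an $\varepsilon$-net with at most $C\varepsilon^{-d}$ points. Replacing $t$ by a point of the net changes $\Phi_t$ by at most $C\varepsilon$. For large $i$, Proposition 2.1 therefore bounds the outer measure of $E_i$ by

$$C\varepsilon^{-d}\,\varepsilon^{2d}\,r^{-1-d(2d-1)}=C\,r^{d(q-q_d)} .$$

These numbers are summable in $i$. So almost every $Q$ with $\|Q\|\le R$ lies in no $E_i$ with $i\ge i_0$, where $i_0$ depends on $Q$.

Take such a $Q$. Given $\varepsilon\le2^{-i_0q}$, let $i$ be the largest integer with $\varepsilon\le2^{-iq}$. The components in (11) are open, hence path connected, so their diameters are at most $2^{-i}\le2\varepsilon^{1/q}$. Larger values of $\varepsilon$ are covered by increasing $\kappa$, since $\Omega$ is bounded. It remains to let $R\to\infty$ and $q\downarrow q_d$ along sequences. □

Next we use the degree to select a solution. If $a$ is admissible, then by compactness

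$$m=\min\{|\Phi_t(z)|\mid t\in T,\ z\in\partial\Omega\}>0 .$$

**Lemma 2.2** *Assume* (H1), *and let $a$ be typical and admissible. One can choose for every $t\in T$ a solution $\bar x(t)$ of* (4) *so that the following holds. For each $q>q_d$ there is $K$ such that, for all $t\in T$ and $0<\varepsilon<m/2$, some open set $U$ with $\overline U\subset\Omega$ satisfies*

$$|\Phi_t|>\varepsilon\ \text{ on }\partial U,\qquad\deg(\Phi_t,U)\ne0,\qquad\|S_t(z)-\bar x(t)\|\le K\varepsilon^{1/q}\ \text{ on }\overline U. \tag{12}$$

**Proof.** Fix $t$ and let $\Omega_i=\{z\in\Omega\mid|\Phi_t(z)|<2^{-i}m\}$ for $i\ge1$. The closure of $\Omega_i$ lies in $\Omega$, and $|\Phi_t|=2^{-i}m$ on the boundary of each of its components. The zero set of $\Phi_t$ is compact, so it meets only finitely many of these components.

By additivity of the degree, we can choose successively components $V_1\supset V_2\supset\cdots$ of $\Omega_1,\Omega_2,\dots$ with $\deg(\Phi_t,V_i)\ne0$. By (11), their closures have exactly one common point $\bar z$, and $\Phi_t(\bar z)=0$. Put $\bar x(t)=S_t(\bar z)$.

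Given $\varepsilon$, take $U=V_i$ with $\varepsilon<2^{-i}m\le2\varepsilon$. Then (12) follows from (11) and the Lipschitz continuity of $S$. □

These solutions are stable under changes of the parameter and under all small perturbations $y\in Y$.

**Theorem 2.2** *Assume* (H1), *let $a$ be typical and admissible, and let $q>q_d$. There are $b,C>0$ with the following property. If $t,t'\in T$ and $y\in Y$ satisfy $|t-t'|+\|y\|\le b$, then the equation $y\in f^a_{t'}(x)+G_{t'}(x)$ has a solution $x$ with*

$$\|x-\bar x(t)\|\le C\,(|t-t'|+\|y\|)^{1/q}. \tag{13}$$

**Proof.** Let $\tau=|t-t'|+\|y\|$. We may assume $0<\tau\le\delta$. The map

$$\Psi(z)=z-Q(\Pi S(t',\Lambda z+y))$$

satisfies $|\Psi-\Phi_t|\le C_1\tau$ on $\overline\Omega$, for a constant $C_1>0$. For small $b$ we can apply Lemma 2.2 with $\varepsilon=C_1\tau$. Then $\deg(\Psi,U)=\deg(\Phi_t,U)\ne0$, so $\Psi$ has a zero $z\in U$. By (H1), the point $x=S(t',\Lambda z+y)$ solves the equation, and (13) follows from (12). □

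## 3 Uniform superlinear convergence

In this section we assume $p+1>q_d$, that is,

$$p\ge\max\{2,\,2d-1\}.$$

The Taylor polynomial of degree $p$ then reproduces $\Lambda a(\Pi x)$ exactly. We begin by reducing the subproblem (3) to $\mathbb R^n$ in the same way as the equation itself.

**Lemma 3.1** *Assume* (H1) *and* (H2), *and let $a\in\mathcal P$. There are $\rho_*,c>0$ with the following property. Let $t\in T$, $0<\rho\le\rho_*$ and $\eta=c\rho^{p+1}$, and let $u\in X$ lie within $\rho$ of $S_t(\overline\Omega)$. Denote by $E$ the set of $z\in\Omega$ for which*

$$\Lambda z\in A_{f_t}(x,u)+\Lambda\Pi x+G_t(x),\qquad\|x-u\|<\rho, \tag{14}$$

*has a solution $x$. Then:*

1. *$E$ is open and contains every $z\in\Omega$ with $\|S_t(z)-u\|<\rho-\eta$. For $z\in E$ the solution $\hat x(z)$ is unique and depends continuously on $z$.*

2. *With $\hat\Phi(z)=z-Q(\Pi\hat x(z))$, we have $\|\hat x-S_t\|\le\eta$ and $|\hat\Phi-\Phi_t|\le\eta$ on $E$.*

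3. *If $\hat\Phi(z)=0$, then $x=\hat x(z)$ satisfies $0\in A_{f^a_t}(x,u)+G_t(x)$.*

**Proof.** Let $\ell$ be a Lipschitz constant of $S$. Choose $\rho_*$ so that

$$2\rho_*\le\delta,\qquad L\rho_*^{p+1}\le\delta,\qquad \ell L\rho_*^p\le\tfrac12 .$$

Then $B_\rho(u)\subset X_0$. On this ball the remainder $g=f_t-A_{f_t}(\cdot,u)$ satisfies $\|g\|\le L\rho^{p+1}$ and $\|\nabla g\|\le L\rho^p$. By (H1), the inclusion in (14) is equivalent to

$$x=\Theta_z(x):=S(t,\Lambda z+g(x)).$$

The map $\Theta_z$ is Lipschitz on $B_\rho(u)$ with constant $1/2$, and it is Lipschitz in $z$. Its fixed point is therefore unique and Lipschitz in $z$. If $z\in E$ and $z'$ is near $z$, then $\Theta_{z'}$ maps a small closed ball around $\hat x(z)$ into itself. So $E$ is open, by the contraction principle.

All values of $\Theta_z$ lie within $\ell L\rho^{p+1}$ of $S_t(z)$. Take $c>\ell L\max\{1,\ell'\}$, where $\ell'$ is a Lipschitz constant of $Q\circ\Pi$ on the range of $S$, which is bounded. This gives assertion 2. If $\|S_t(z)-u\|<\rho-\eta$, then $\Theta_z$ maps $B_\rho(u)$ into its interior, so $z\in E$.

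Finally, $\hat\Phi(z)=0$ means that $z=\Pi x-a(\Pi x)$ for $x=\hat x(z)$. Substituting this in (14) gives assertion 3. □

**Theorem 3.1** *Assume* (H1) *and* (H2) *with $p\ge\max\{2,2d-1\}$. Let $a$ be typical and admissible; by Theorem 2.1, this includes almost every admissible $a$. Let $1<\theta<(p+1)/q_d$. Then there are $\sigma,\gamma>0$ with the following property. For every $t\in T$ and every $x_0\in B_\sigma(\bar x(t))$, there is a sequence starting from $x_0$ which satisfies*

$$0\in A_{f^a_t}(x_{k+1},x_k)+G_t(x_{k+1}) \tag{15}$$

*and converges to the solution $\bar x(t)$ of* (4), *with*

$$\|x_{k+1}-\bar x(t)\|\le\gamma\,\|x_k-\bar x(t)\|^\theta. \tag{16}$$

**Proof.** Put $q=(p+1)/\theta$, so that $q>q_d$, and take $K$ from Lemma 2.2. Write $\eta=c\rho^{p+1}$. Since $\eta^{1/q}=c^{1/q}\rho^\theta$ and $\theta>1$, there are $\bar\rho\in(0,\rho_*]$ and $C_2$, independent of $t$, such that

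$$3\eta<m/2,\qquad K(3\eta)^{1/q}+\eta\le C_2\rho^\theta<\rho/2\qquad\text{for }0<\rho\le\bar\rho. \tag{17}$$

Let $0<\rho\le\bar\rho$ and $\|u-\bar x(t)\|\le\rho/2$. Take the set $U$ of Lemma 2.2 for $\varepsilon=3\eta$. By (17),

$$\overline U\subset\Omega,\quad|\Phi_t|>3\eta\text{ on }\partial U,\quad\deg(\Phi_t,U)\ne0,\quad\|S_t-u\|<\rho-\eta\text{ on }\overline U. \tag{18}$$

Lemma 3.1 and (18) imply

$$\overline U\subset E,\qquad|\hat\Phi|>2\eta\text{ on }\partial U,\qquad\deg(\hat\Phi,U)\ne0. \tag{19}$$

Hence $\hat\Phi$ has a zero $z\in U$. The point $u^+=\hat x(z)$ solves the subproblem at $u$, and

$$\|u^+-\bar x(t)\|\le\eta+K(3\eta)^{1/q}\le C_2\rho^\theta .$$

Set $\gamma=2^\theta C_2$, and choose $\sigma\le\bar\rho/2$ with $\gamma\sigma^{\theta-1}\le1/2$. Suppose $x_k\in B_\sigma(\bar x(t))$. If $x_k=\bar x(t)$, take $x_{k+1}=x_k$. Otherwise apply the above with $u=x_k$ and $\rho=2\|x_k-\bar x(t)\|$, and take $x_{k+1}=u^+$. Then (15) and (16) hold and the error is at least halved. The theorem follows by induction. □

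The next statement has the form of [8, Theorem 3.1], with a nonzero index in place of pseudo-Lipschitzness.

**Corollary 3.1** *Assume* (H1) *and* (H2) *with $p\ge\max\{2,2d-1\}$. Let $a$ be typical and let $1<\theta<(p+1)/q_d$. Suppose that $z^*\in\Omega$ is an isolated zero of some $\Phi_{t^*}$ with nonzero index, and put $x^*=S_{t^*}(z^*)$. Then there are $\sigma,b,\gamma>0$ such that, for all $t\in T\cap B_b(t^*)$ and $x_0\in B_\sigma(x^*)$, some sequence* (15) *starts from $x_0$ and converges to a solution $\bar x(t)$ of* (4), *with the estimate* (16).

**Proof.** Replace $\Omega$ by a small ball around $z^*$ whose closure contains no other zero of $\Phi_{t^*}$, and replace $T$ by $T\cap B_b(t^*)$. Property (11) passes to these subsets, and $a$ is admissible for them when $b$ is small. So Theorem 3.1 applies. The zeros of $\Phi_t$ in the ball tend to $z^*$ as $t\to t^*$, hence $\bar x(t)\to x^*$. It remains to halve $\sigma$ and decrease $b$. □

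For the following class of problems, (H1) and the degree condition hold automatically.

**Corollary 3.2** *Let $X=Y$ be a Hilbert space and let $X_0$ be the open ball of radius $R+2$ around $0$. Assume the following.*

*(i) Each $G_t$ is maximal monotone with domain in $B_R(0)$. The resolvent $J_t(w)=(I+G_t)^{-1}(w)$ is Lipschitz in $t$, uniformly for $w$ in bounded sets.*

*(ii) The map $(t,x)\mapsto f_t(x)$ is Lipschitz on $T\times X_0$, and* (H2) *holds with $p\ge\max\{2,2d-1\}$.*

*(iii) There are $\mu,\nu>0$ and an orthogonal projection $\Pi$ of finite rank $n\geq1$ such that*

$$\langle f_t(x)-f_t(x'),x-x'\rangle\ge\mu\|x-x'\|^2-\nu\|\Pi(x-x')\|^2\qquad(t\in T,\ x,x'\in X_0).$$

*Identify the range of $\Pi$ with $\mathbb R^n$ and put $\Lambda z=\nu z$. Then the conclusions of Theorems 2.2 and 3.1 hold for almost every $a\in\mathcal P$.*

**Proof.** The map $g_t=f_t+\nu\Pi$ is Lipschitz and strongly monotone. For small $\tau>0$ and any $w\in X$, the map

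$$x\mapsto(I+\tau G_t)^{-1}\big(x-\tau(g_t(x)-w)\big)$$

is a contraction of $B_R(0)$. Hence $w\in g_t(x)+G_t(x)$ has a unique solution $S(t,w)$, which is Lipschitz in $w$ with constant $1/\mu$.

Let $w$ stay in a bounded set. Put $x=S(t,w)$ and $v=w-g_t(x)$, so that $x=J_t(x+v)$. Given $t'$, let $x'=J_{t'}(x+v)$ and $v'=x+v-x'\in G_{t'}(x')$. By (i),

$$\|x-x'\|=\|v-v'\|\le C|t-t'| .$$

Thus $x'=S(t',w')$, where $w'=g_{t'}(x')+v'$ satisfies $\|w-w'\|\le C|t-t'|$. It follows that $S$ is Lipschitz in $t$. So (H1) holds with $\delta=1$ for every ball $\Omega$.

Since $|\xi_t|\le R$, the map $\Phi_t-\mathrm{id}$ is bounded on $\mathbb R^n$, uniformly in $t$. Every $a$ is therefore admissible, with degree $1$, for all large balls $\Omega$ centered at $0$. By Theorem 2.1, almost every $a$ is typical for all such balls of integer radius. □

In finite dimensions, (iii) follows from (ii) with $\Pi=I$. Taking $G_t=N_C$ and $f_t=f-y(t)$, we obtain the example of the introduction.

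When $d=1$, one may also restrict $\mathcal P$ to the affine maps with symmetric linear part. Indeed, Proposition 2.1 then uses only $P(u)=u-u_1$, and $D$ may range over a unit cube of symmetric matrices. The bound leading to (10) remains true, because for unit vectors $v$ the maps $D\mapsto Dv$ have uniformly bounded right inverses. For minimization problems in Corollary 3.2, it is then enough to perturb the objective by a quadratic function of $\Pi x$.

The proof of Theorem 3.1 uses the unknown solution to choose among the roots of the subproblem. This can be avoided by carrying a radius $\rho_k$ along with $x_k$.

**Selection rule.** Given $(x_k,\rho_k)$, form $\eta_k=c\rho_k^{p+1}$, $E$, $\hat x$ and $\hat\Phi$ as in Lemma 3.1, with $u=x_k$ and $\rho=\rho_k$. Choose any component $V$ of $\{z\in E\mid|\hat\Phi(z)|<2\eta_k\}$ such that $\overline V\subset E$ and $\deg(\hat\Phi,V)\ne0$. Choose any zero $z\in V$ of $\hat\Phi$, and set

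$$x_{k+1}=\hat x(z),\qquad\rho_{k+1}=\operatorname{diam}\hat x(V)+2\eta_k .$$

Apart from fixed constants and the data $\Pi,\Lambda,\Omega$, the rule sees $f_t$ only through its Taylor polynomial at $x_k$. It uses neither $\kappa$ nor $\theta$. We make no claim about the cost of carrying it out.

**Theorem 3.2** *Under the assumptions of Theorem 3.1 there are $\sigma',\gamma'>0$ with the following property. Let $t\in T$, $0<\rho_0\le\sigma'$ and $\|x_0-\bar x(t)\|\le\rho_0/2$. Then the rule can be applied indefinitely. Every sequence that it generates satisfies* (15) *and converges to a solution $x$ of* (4), *with*

$$\|x_k-x\|\le2\rho_k,\qquad\rho_{k+1}\le\gamma'\rho_k^\theta\le\rho_k/2 .$$

**Proof.** Take $\sigma'\le\bar\rho$ and $q=(p+1)/\theta$. We show by induction that some open set $U$ satisfies (18) with $(u,\rho,\eta)=(x_k,\rho_k,\eta_k)$. For $k=0$ this was shown in the proof of Theorem 3.1.

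Assume it for $k$. By (19), every component of $\{|\hat\Phi|<2\eta_k\}$ that meets $U$ lies in $U$, and one of these has nonzero degree. So the rule can be applied.

Let $V$ be any component allowed by the rule. We have $|\hat\Phi|=2\eta_k$ on $\partial V$. By Lemma 3.1,

$$|\Phi_t|\ge\eta_k\text{ on }\partial V,\qquad\deg(\Phi_t,V)\ne0,\qquad|\Phi_t|<3\eta_k\text{ on }V.$$

Since $V$ is connected, (11) gives $\operatorname{diam}V\le\kappa(3\eta_k)^{1/q}$. Therefore

$$\rho_{k+1}\le\operatorname{diam}S_t(V)+4\eta_k\le\gamma'\rho_k^\theta$$

for a constant $\gamma'$. If $\sigma'$ is small, this is at most $\rho_k/2$, and then $3\eta_{k+1}<\eta_k$. On $\overline V$ we also have

$$\|S_t-x_{k+1}\|\le\operatorname{diam}\hat x(V)+\eta_k<\rho_{k+1}-\eta_{k+1}.$$

So $U=V$ satisfies (18) at step $k+1$.

By (14), $\|x_{k+1}-x_k\|<\rho_k$. Hence $(x_k)$ has a limit $x$, and $\|x_k-x\|\le2\rho_k$. By (18), $x_k$ lies within $\rho_k$ of $S_t(\Phi_t^{-1}(0))$. This is a compact set of solutions, so it contains $x$. □

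In particular, accuracy $\varepsilon$ is reached from such a starting point in $O(\log\log(1/\varepsilon))$ steps, uniformly in $t$.

## 4 Sharpness of the exponent

We now construct scalar problems for which $q_d$ cannot be lowered by any small polynomial perturbation of $f$. The graph of $G$ will contain so many short polynomial arcs that one of them almost cancels $f$. For an integer $j$ put

$$M=2^j,\qquad r=2^{-j^2},\qquad\varepsilon=M^2r^{q_d},$$

so that $\log\varepsilon/\log r\to q_d$ as $j\to\infty$. The next lemma supplies the coefficients of the arcs. When $d=1$, the cube $[0,1]^{d-1}$ is a point.

**Lemma 4.1** *There is a constant $C$, depending only on $d$, such that for all large $j$ the following holds. Some map $b:[0,1]^{d-1}\to\mathbb R^{2d-1}$ is Lipschitz with constant $C$, satisfies $|b|\le CM^2r^2$, and comes within $\varepsilon$, in the maximum norm, of every point of the box*

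$$|b_1|\le4Mr^2,\qquad|b_l|\le4Mr^l\quad(2\le l\le2d-1). \tag{20}$$

**Proof.** For $d=1$ take $b=0$. Let $d\ge2$, and let $e_1,\dots,e_{2d-1}$ be the standard basis. Put $B=\lceil r^{1/d-2}\rceil$. Since $(2-1/d)(d-1)=q_d-2$, we have

$$M^2r^2\le\varepsilon B^{d-1}\le CM^2r^2,\qquad Br^{2d+1}\le2r^{q_d}. \tag{21}$$

For $l=2,\dots,d$ let $l'=2d+1-l$. The pairs $\{l,l'\}$ partition $\{2,\dots,2d-1\}$. Let $\Gamma_l$ be the set of points of $\varepsilon\mathbb Ze_l+\varepsilon\mathbb Ze_{l'}$ that lie in the box (20). For large $j$ we have $\varepsilon\le Mr^{2d-1}$, so $\Gamma_l$ has at most $CM^2r^{2d+1}/\varepsilon^2$ points.

Consider the $B$ translates $\Gamma_l+i\varepsilon B^{l-2}e_1$, $i=0,\dots,B-1$. Traverse each of them row by row, alternately forwards and backwards. This gives a polygonal path through all their points. By (21), its length is at most

$$CBM^2r^{2d+1}/\varepsilon+\varepsilon B^{l-1}\le C .$$

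Let $\gamma_l$ be its parametrization on $[0,1]$ with constant speed, and put

$$b(w_2,\dots,w_d)=-4Mr^2e_1+\sum_{l=2}^d\gamma_l(w_l).$$

By expansion in base $B$, the first coordinate can be given any value $-4Mr^2+i\varepsilon$ with $0\le i<B^{d-1}$. At the same time, the other coordinates can be given any values in $\varepsilon\mathbb Z$ allowed by (20). For $M\ge8$ the assertions follow from (21). □

**Theorem 4.1** *For every $d\ge1$ there are maximal monotone maps $G_w:\mathbb R\rightrightarrows\mathbb R$, $w\in[0,1]^{d-1}$, with domain $[0,1]$ and with resolvents uniformly Lipschitz in $w$, which have the following property. Let $f\in\mathcal C^\infty(\mathbb R)$ satisfy $|f|<3$ and $-3<f'<-2$ on $[0,1]$. Consider*

$$y\in f(x)+G_w(x),\qquad t=(y,w)\in T=[-4,16]\times[0,1]^{d-1}, \tag{22}$$

*and choose a solution $\bar x(t)$ for each $t$ in any way. Then:*

1. *The conclusion of Theorem 2.2 fails for every $0<q<q_d$.*

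2. *Let $p\ge1$ and $f^{(p+1)}>0$ on $[0,1]$, and let $\theta>(p+1)/q_d$. For all $\sigma,\gamma>0$ there are $t\in T$ and $x_0\in B_\sigma(\bar x(t))$ such that no iterate $x_1$ of the method of degree $p$ satisfies $|x_1-\bar x(t)|\le\gamma|x_0-\bar x(t)|^\theta$.*

**Proof.** *Construction of $G_w$.* For each large $j$, divide the interval $[1-2/M,\,1-1/M)$ into $N=1/(Mr)$ cells $[c_i,c_i+r)$, $i=0,\dots,N-1$. With $b$ from Lemma 4.1 and $\beta_i=1+3i/N$, put

$$\varphi_w(c_i+rv)=12c_i+\beta_irv+\sum_{l=1}^{2d-1}b_l(w)v^l,\qquad0\le v<1 .$$

At the remaining points of $[0,1]$ put $\varphi_w(x)=12x$.

Since $M^2r\to0$, we may assume that the slope of $\varphi_w$ lies in $[0,5]$ on every cell. Then $\varphi_w$ is nondecreasing and right continuous, and

$$\varphi_w(x)\le12x,\qquad|\varphi_w-\varphi_{w'}|\le C|w-w'| .$$

For $x\in[0,1]$ let $G_w(x)=[\varphi_w(x-),\varphi_w(x+)]\cap\mathbb R$, with the conventions $\varphi_w(0-)=-\infty$ and $\varphi_w(1+)=+\infty$. This map is maximal monotone. Each element of $G_w(x)$ lies within $C|w-w'|$ of $G_{w'}(x)$. As resolvents are nonexpansive, they are Lipschitz in $w$.

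*A cell on which $f$ is almost cancelled.* Fix $f$ and let $j$ be large. The numbers $\beta_i+f'(c_i)$ start below $-1$, end above $0$, and change by at most $4Mr$ from one index to the next. So $|\beta_i+f'(c_i)|\le4Mr$ for some $i\ge1$. Write $c=c_i$.

The vector with coordinates $-(\beta_i+f'(c))r$ and $-f^{(l)}(c)r^l/l!$, $2\le l\le2d-1$, lies in the box (20). Choose $w$ so that $b(w)$ is within $\varepsilon$ of it. Put

$$y_0=f(c)+12c,\qquad\eta=2d\varepsilon,\qquad F=f+G_w-y_0 .$$

Note that $\eta=o(r)$. Since $q_d\le2d$, the Taylor remainder of $f$ on the cell, which is $O(r^{2d})$, is at most $\varepsilon$. We obtain

$$\begin{aligned}
&F(x)\subset(-\infty,-4r]&&\text{for }x<c,\\
&[-4r,0]\subset F(c)\subset(-\infty,0],\\
&F(x)\subset[-\eta,\eta]&&\text{for }c<x<c+r,\\
&[\eta,9r]\subset F(c+r),\\
&F(x)\subset[3r,+\infty)&&\text{for }x>c+r.
\end{aligned} \tag{23}$$

The third line follows from the choice of $w$. For the first line, use $\varphi_w(x)\le12x$ when $x\le c-r$, and $\varphi_w\le12c-7r$ on the preceding cell. For the last line, the cells to the right have length at most $r$, so

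$$\varphi_w(x-)\ge12\max\{c+r,\,x-r\}\ge12c+6(x-c).$$

The other two lines follow by taking one-sided limits.

*Proof of 1.* By (23), the only solution of (22) for $t=(y_0-2\eta,w)$ is $c$, and the only solution for $t'=(y_0+2\eta,w)$ is $c+r$. So (13) would give $r\le C(4\eta)^{1/q}$ for all large $j$. This forces $q\ge q_d$.

*Proof of 2.* Keep $t=(y_0-2\eta,w)$, so that $\bar x(t)=c$. Let $\mu$ be the minimum of $f^{(p+1)}/(p+1)!$ on $[0,1]$. Put $\rho=(4\eta/\mu)^{1/(p+1)}$ and $x_0=c-\rho$. The subproblem at $x_0$ reads

$$0\in F(x)+2\eta-\big(f(x)-A_f(x,x_0)\big).$$

On $[c,c+r)$ the term in parentheses is at least $4\eta$, so all elements of the right-hand side are negative. On $(c-r,c)$ that term is $O((r+\rho)^{p+1})=o(r)$, so they are negative there too.

Every iterate $x_1$ therefore satisfies $|x_1-c|\ge r$, whereas $|x_0-c|=\rho\to0$. Since $\theta q_d>p+1$, we have $\rho^\theta/r\to0$. This proves the assertion. □

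The family (22) satisfies the assumptions of Corollary 3.2. The conditions on $f$ hold, for instance, for $f(x)=e^x/10-5x/2$, and they persist under all small polynomial perturbations of any fixed degree. Thus $q_d$ cannot be replaced by a smaller number in Theorems 2.1, 2.2 and 3.1. Moreover, $\max\{2,2d-1\}$ is the least degree for which a uniform estimate (16) with $\theta>1$ holds generically throughout this class.

For $d=1$ the map $G$ is fixed, and (22) is exactly the perturbed equation (2). In this case Newton's method admits no uniform estimate (16) with $\theta>1$, for any small affine perturbation of the above $f$. The method of [8] admits one with every $\theta<3/2$, for almost every such perturbation.

Two questions remain open. We do not settle the endpoint $\theta=(p+1)/q_d$. Also, for $d\ge2$ our example uses the dependence of $G$ on the parameter, and we do not know the best exponent when $G$ is a fixed monotone map on $\mathbb R^n$ and $f$ is smooth in $(t,x)$.
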